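\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}
\numberwithin{equation}{section}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\cut}{cut}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\req}{\mathsf{req}}
\newcommand{\match}{\mathsf{match}}
\newcommand{\ctx}{\mathsf{ctx}}
\newcommand{\go}{\mathsf{go}}

\begin{document}
\title[The communication cost of a local maxcut]{Finding a local maxcut needs almost quadratic communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cut is locally optimal if every vertex has at least half of its neighbours on the other side. Suppose that the edges of a simple unweighted graph on $n$ vertices are divided between two players. We prove that, for every fixed $\varepsilon>0$, any randomized protocol finding such a cut exchanges $\Omega(n^{2-\varepsilon})$ bits in the worst case. For maximum degree $\Delta\ge n^{\varepsilon}$ the bound is $\Omega(n\Delta^{1-\varepsilon})$, so sending the whole input is nearly optimal at every polynomial density. Consequently, an algorithm that reads the edges in passes and keeps $n^{1+o(1)}$ bits of memory needs $n^{1-o(1)}$ passes in the worst case. The same number of iterations is needed by any method that sees the graph only through sums over the edges of $O(n\log n)$ bits each, such as the simple iterative algorithm of Shao, Zhang and Zhang.
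\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

Let $G=(V,E)$ be a simple unweighted graph with $n$ vertices, $m$ edges and maximum degree at most $\Delta$. The maxcut problem asks for a set $S\subset V$ that maximizes the number $\cut(S)$ of edges leaving $S$. A cut is \emph{locally optimal} if no single vertex can raise this number by changing sides. For $\vec x=\vec 1_S-\vec 1_{V\setminus S}$ the condition reads
\begin{equation}\label{eq:local}
x_i\sum_{j:\{i,j\}\in E}x_j\le 0,\qquad\forall\, i\in V.
\end{equation}
Although maxcut is NP-hard, at most $m$ improving moves lead to a solution of Eq.~\eqref{eq:local}, and they take time $O(n+m\Delta)$.

Continuous algorithms try to get there in a few steps, each of which moves many vertices. Shao, Zhang and Zhang \cite{SZZ} write maxcut as the maximization of $I(\vec x)/\|\vec x\|_\infty$, where $I(\vec x)=\sum_{\{i,j\}\in E}|x_i-x_j|$. Their simple iterative (SI) algorithm stores a few vectors of length $n$ and updates them from a carefully chosen subgradient of $I$. They prove that it reaches a locally optimal cut in finitely many steps, and they report that on G-set it stops improving after fewer than $50$ steps on average. They also observe that the rank-two heuristic CirCut \cite{BMZ} may stop at a cut which is not locally optimal. This raises a question about the whole approach. Can some choice of continuous formulation, subgradient or perturbation guarantee local optimality after few iterations on every unweighted graph?

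Two groups of earlier lower bounds come close to this question. The first concerns local search. Finding a locally optimal cut is PLS-complete with weights and P-complete without them \cite{SY}. In the distributed LOCAL model it needs $\Omega(\min\{\Delta,\sqrt n\})$ rounds \cite{Bal}, but that bound does not apply to methods that can see all $n$ coordinates at once. Babichenko, Dobzinski and Nisan \cite{BDN} prove communication lower bounds for finding a local maximum of $f_A+f_B$, where the two functions are arbitrary tables of values. The second group concerns algorithms that read the edges in passes with nearly linear memory. Up to logarithmic factors, these need $n^{1/5}$ passes for the lexicographically first maximal independent set \cite{ACK} and $n^{1/3}$ passes for the degeneracy \cite{AGLMM}. On the other hand, a single pass suffices for a $(\Delta+1)$-colouring \cite{ACKcol}. It also suffices for a cut sparsifier \cite{AG}, and hence, with unlimited computation, for a cut within any fixed factor $1-\varepsilon$ of the maximum. We are not aware of any superlinear communication lower bound for Eq.~\eqref{eq:local}.

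In this work we answer the question negatively. First, for fixed $\varepsilon>0$ and $n^\varepsilon\le\Delta\le n$, two players who each hold part of the edges must exchange $\Omega(n\Delta^{1-\varepsilon})$ bits in the worst case to find a locally optimal cut (see Theorem~\ref{thm:main}). The bound is unconditional and allows randomization. It is nearly tight, and it holds although a proposed solution can be checked with $O(n\log n)$ bits. Second, it follows that $n^{1-o(1)}$ passes are needed with nearly linear memory, and that $n^{2-o(1)}$ evaluations of $\cut(\cdot)$ are needed (see Corollary~\ref{cor:models}). In comparison, an exact minimum cut can be found with a nearly linear number of evaluations \cite{RSW}. Finally, the bound applies to SI started from the top Laplacian eigenvector, for every norm parameter and with or without perturbation (see Corollary~\ref{cor:SI}).

The proof uses several known ideas. The reduction from set disjointness plants a second solution that is exchangeable with the first. This device is due to Raz and Wigderson \cite{RW} and was developed in \cite{HN,GP}. Hiding a certificate at an address computed from other answers resembles the cheat sheets of \cite{ABK}. Replacing several certificates by one in order to certify progress is familiar from hardness proofs for total search problems \cite{CHK}. Gates of decreasing strength go back to \cite{SY}, and storing patterns in superposition goes back to \cite{Hop}. The main new ingredient is an unweighted memory in which one stored entry is worth many edges, although few edges are spent per entry. It comes with a reading mechanism that creates no misleading local optima.

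The paper proceeds as follows. Section~\ref{sec:aux} states the main theorem and introduces two auxiliary problems, one on threshold networks and one on trees. Section~\ref{sec:net} builds a network whose stable states solve the tree problem. Section~\ref{sec:cost} completes the proof and applies it to iterative algorithms. Section~\ref{sec:conclusion} discusses what remains open.

\section{Two auxiliary problems}
\label{sec:aux}

Alice and Bob receive disjoint sets of edges on $V=\{1,\dots,n\}$, and $G$ is their union. They may use public and private random bits and unlimited computation. The \emph{cost} of a protocol is the largest number of bits it ever exchanges, and its output is announced by Bob.

\begin{theorem}[communication lower bound]\label{thm:main}
For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that the following holds for all large $n$ and all $n^\varepsilon\le\Delta\le n$. Suppose that a protocol outputs a locally optimal cut with probability at least $2/3$ whenever $G$ is a simple unweighted graph of maximum degree at most $\Delta$. Then its cost is at least $c_\varepsilon n\Delta^{1-\varepsilon}$.
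\end{theorem}

Sending all of Alice's edges costs $O(n\Delta\log n)$ bits, so the exponents cannot be improved.

\subsection{Stable states of threshold networks}

A \emph{network} is a simple graph whose vertices, called \emph{units}, carry a \emph{side} $\epsilon_v\in\{+1,-1\}$ and a \emph{threshold} $\tau_v\in\mathbb R$. A \emph{state} $\vec y$ declares each unit on ($y_v=1$) or off ($y_v=0$). The \emph{field} at $v$ is
\[
h_v(\vec y)=-\sum_{u\sim v}\epsilon_u\epsilon_v\,y_u .
\]
Thus an edge between different sides is \emph{excitatory} and an edge within a side is \emph{inhibitory}. Every edge acts equally in both directions. A state is \emph{stable} if, for every $v$, we have $y_v=1$ exactly when $h_v(\vec y)>\tau_v$.

\begin{lemma}\label{lem:graph}
Suppose that a network has $N$ units, that its sides and thresholds are public, and that its edges are divided between the players. Without communication they can construct disjoint edge sets forming a simple graph on $17N+2$ vertices, such that a fixed rule turns every locally optimal cut into a stable state.
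\end{lemma}

\begin{proof}
We may assume $|\tau_v|\le N$. Add independent sets $P,P'$ of size $4N+1$ and $W^+,W^-$ of size $4N$. Alice joins $P$ completely to $P'\cup W^-$, and $P'$ completely to $W^+$. All further edges will run between units and $W^+\cup W^-$.

Let $\vec x$ satisfy Eq.~\eqref{eq:local}. The vertices of $P$ have the same neighbourhood, which has odd size, so they have the same sign. Change all signs if necessary to make it $+1$. The majority condition then forces $\vec x=-1$ on $P'\cup W^-$ and $\vec x=+1$ on $W^+$.

Define $\vec y$ by $x_v=\epsilon_v(2y_v-1)$. The network edges contribute $2h_v(\vec y)-h_v(\vec 1)$ to $-\epsilon_v\sum_{u\sim v}x_u$. Write $h_v(\vec1)=h^A_v+h^B_v$ according to the owners of the edges. By joining $v$ to suitably many vertices of $W^+$ or $W^-$, Alice adds $h^A_v-2\lfloor\tau_v\rfloor-1$ to this quantity and Bob adds $h^B_v$. It suffices to reserve $3N$ vertices of each set for Alice and $N$ for Bob. Now Eq.~\eqref{eq:local} at $v$ becomes
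\[
(2y_v-1)\bigl(2h_v(\vec y)-2\lfloor\tau_v\rfloor-1\bigr)\ge0,
\]
which is the stability condition.
\end{proof}

\subsection{A hidden value in a tree}

Fix an integer $d\ge1$. Throughout, $q$ is a power of $4$ that is sufficiently large in terms of $d$, and implied constants may depend on $d$. Put
\begin{equation}\label{eq:par1}
b=q^d,\qquad \rho=q^{d+8},\qquad a_\ell=1+(d+\ell+20)\log_2\rho\quad(0\le \ell\le d).
\end{equation}
Note that $a_\ell\le q$.

Consider the rooted tree whose root has height $d$ and whose leaves have height $0$, in which a node of height $\ell\ge1$ has $a_\ell$ groups of $b$ children. A \emph{key} for a node of height $\ell$ is a vector in $\F_2^{a_\ell}$, and its first bit is its \emph{value}. A \emph{labelling} $\kappa$ gives every node $\nu$ a key $\kappa_\nu$, subject to one rule:
\begin{equation}\label{eq:rule}
\text{bit $p$ of $\kappa_\nu$ is the sum modulo $2$ of the values in the $p$-th group of children.}
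\end{equation}
The labellings form a vector space over $\F_2$.

A \emph{cell} is a pair $(\nu,\lambda)$ of a node and one of its possible keys. Given a set of \emph{marked} cells, draw two tables $A,B$ with entries in $\{1,2,3\}$, independently for each cell. The pair $(A(\nu,\lambda),B(\nu,\lambda))$ is uniform among the equal pairs if the cell is marked, and uniform among the unequal pairs otherwise.

In the \emph{tree problem}, $\kappa$ is a uniformly random labelling and the marked cells are the $(\nu,\kappa_\nu)$. Alice receives $A$, Bob receives $B$, and they must find the value of the root.

We use the lower bound for unique disjointness \cite{KS,Raz}. If the players hold subsets of an $M$-element set with at most one common element, then deciding whether these intersect, with error at most $1/3$, costs $\Omega(M)$ bits.

\begin{lemma}\label{lem:tree}
A protocol that solves all of $r$ independent instances of the tree problem with probability at least $0.6$ has cost $\Omega(rb^{2d-1})$.
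\end{lemma}

\begin{proof}
Define a random labelling $\delta$ from the top down. The root is \emph{active}. An active node receives a uniformly random key of value $1$. If it is not a leaf, then for each nonzero bit of this key, one uniformly random child in the corresponding group becomes active. All other nodes receive the key $0$. Given $\kappa$, let
\[
T(\delta)=\{(\nu,\kappa_\nu+\delta_\nu):\ \nu\text{ is active}\}.
\]
This set contains no cell $(\nu,\kappa_\nu)$, and it has at most $1+q+\dots+q^d\le2b$ elements. A fixed cell of height $\ell$ belongs to it with probability at most
\begin{equation}\label{eq:spread}
b^{-(d-\ell)}\rho^{-(d+\ell+20)}\le b^{-2d}.
\end{equation}

Let $M=\lfloor b^{2d-1}/100\rfloor$, and take a unique disjointness input with bits $\xi_{g,t}$ for Alice and $\xi'_{g,t}$ for Bob, where $g\le r$ and $t\le M$. For each $g$ the players publicly draw a uniform labelling $\kappa$ and independent copies $\delta^1,\dots,\delta^M$ of $\delta$. They assign a pair of bits to each cell:
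\begin{itemize}
\item $(1,1)$ to the cells $(\nu,\kappa_\nu)$;
\item $(\xi_{g,t},\xi'_{g,t})$ to a cell that lies in $T(\delta^t)$ for exactly one $t$;
\item $(0,0)$ to every other cell.
\end{itemize}
For each cell they also publicly draw a permutation $\pi$ of $\{1,2,3\}$. Alice writes $\pi(1)$ if her bit is $1$ and $\pi(2)$ otherwise. Bob writes $\pi(1)$ if his bit is $1$ and $\pi(3)$ otherwise. The tables then have exactly the distribution described above, the marked cells being those with bits $(1,1)$. The players run the protocol, and Bob accepts if all $r$ outputs agree with the root values of the public labellings $\kappa$.

For disjoint sets, Bob accepts with probability at least $0.6$. Suppose instead that the sets meet at $(g,t)$. By Eq.~\eqref{eq:spread}, the set $T(\delta^t)$ meets another $T(\delta^{t'})$ with probability at most $2b\cdot Mb^{-2d}\le0.02$. Outside this event, the marked cells of instance $g$ are those of $\kappa$ together with those of $\kappa+\delta^t$. These two labellings are exchangeable and have different root values. If the tables were always drawn from the union of their cells, the output would therefore agree with the root value of $\kappa$ with probability $1/2$. Hence Bob accepts with probability at most $0.52$. A constant number of repetitions now solves unique disjointness on $rM$ elements.
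\end{proof}

\section{A network that evaluates the tree}
\label{sec:net}

The goal of this section is the following statement.

\begin{theorem}[tree evaluation]\label{thm:net}
From an instance of the tree problem the players can construct, without communication, a network as in Lemma~\ref{lem:graph} with at most $\rho^{d+52}$ units. With probability at least $1-e^{-q}$ over the instance and the random bits, a fixed rule reads the value of the root from every stable state.
\end{theorem}

We first describe the idea. The network searches the tree depth first. Once it holds the values of all children of a node, it computes the key by Eq.~\eqref{eq:rule} and checks that the two tables agree there. A successful check releases the units holding the children for work on the next node. To overrule them, a check at height $\ell$ must be worth about $\rho^\ell$ edges.

We cannot afford to repeat every table entry that often. Instead we store $k^2$ entries in superposition between about $k$ rows and $k$ columns, with $k$ proportional to $\rho^\ell$. An agreement then raises the fields of all the selected columns by a small common amount. The other entries create noise about $\sqrt k$ times larger. A ladder of thresholds that follows the distribution of this noise detects the common shift.

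\subsection{Wires and gates}

A \emph{bundle} is an independent set of units with a common side and threshold, whose size is a power of $2$. It is \emph{uniform} in a state if its units are all on or all off, and we then speak of its value. In a stable state, a bundle whose units have equal fields is uniform.

A \emph{wire of strength $e$} between disjoint sets $U,U'$ is a biregular bipartite graph with $e$ edges. It exists whenever $e$, $|U|$ and $|U'|$ are powers of $2$ with
\begin{equation}\label{eq:wire}
\max\{|U|,|U'|\}\le e\le|U||U'|.
\end{equation}
If $U$ is on, the wire contributes $\pm e/|U'|$ to every field in $U'$.

A \emph{gate of strength $e$} is a bundle $U$ joined to some input bundles by wires of strength $e$, with threshold $(c-\frac12)e/|U|$ for an integer $c$. Suppose the inputs are uniform with values $y_i$, and the remaining neighbours change each field by less than $e/(2|U|)$. Then in a stable state $U$ is uniform, and it is on exactly when $\sum\pm y_i\ge c$. In this case we call it \emph{correct}.

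The signs depend on the sides. To make both signs available, every gate is accompanied by a \emph{copy}. This is a gate of strength $e/4$ on the other side, with $U$ as its only input and $c=1$. A wire ``from'' a gate starts at the gate or at its copy, whichever gives the required sign. Wires are excitatory unless a negative sign is called for.

The \emph{load} of a gate or copy is its size times the largest number of on neighbours that one of its units has along outgoing wires, not counting the wire to the copy. It is at most the total strength of those wires. By the above,
\begin{equation}\label{eq:gate}
\begin{minipage}{0.82\textwidth}
a gate of strength $e$ and its copy are correct if the inputs are uniform and both loads are less than $e/8$.
\end{minipage}
\end{equation}

A \emph{decoder} is a family of gates with the same side, size $w$ and strength $e$, which compute mutually exclusive conjunctions of inputs and negated inputs. The input bundles also have size $w$. Any two gates of the family are joined completely, so that they inhibit each other.

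\begin{lemma}\label{lem:decoder}
Suppose that, in a stable state, the gates of a decoder and their copies have loads less than $e/8$. Then the decoder adds at most $2e$ to the load of each input, whether or not the inputs are uniform. If they are uniform, all gates of the decoder are correct.
\end{lemma}

\begin{proof}
Without the mutual inhibition, the field of a decoder unit exceeds its threshold by less than $e/w$. So if this unit is on, fewer than $e/w$ units are on in the other gates. Hence either all on units lie in one gate, or there are fewer than $2e/w$ of them. In both cases an input unit has at most $2e/w$ on neighbours in the decoder. If the inputs are uniform, every gate with a false condition is off. A gate with a true condition then receives no inhibition from the others and is on.
\end{proof}

\subsection{Registers}

Number the children of each node. The number of a node is its \emph{slot}, and the root has slot $1$. There are at most $qb$ slots at each height. The network has one \emph{register} for every height $\ell$, slot $t$ and symbol $s\in\{1,2,3\}$. This register \emph{serves} all nodes of height $\ell$ with slot $t$, of which there are at most $\rho^{d-\ell}$. Its parameters are
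\begin{equation}\label{eq:par2}
\begin{gathered}
\sigma=\rho^{20},\quad \gamma=\sigma/q,\quad k=\rho^{\ell+10},\quad K=\sigma k,\quad w=q^3K,\\
\Theta=\rho^5\gamma\sqrt k,\quad \Sigma=\rho^{15}\sqrt k,\quad \eta=\rho^{11}\sqrt k,\\
e^+=K\gamma=\Sigma\Theta,\qquad e^-=e^+/\rho^4=\eta\Theta .
\end{gathered}
\end{equation}
All of them are powers of $2$, and $\gamma,\Theta,\Sigma,\eta\le K/q$.

Each register has two \emph{output} bundles $O_0,O_1$ on side $+$, of size $\gamma/4$ and threshold $K/16$. A slot is \emph{done} if one of its six outputs is on. A node is \emph{requested} if the slot of each of its proper ancestors is the first slot at that height which is not done. In particular the root is always requested, and a register serves at most one requested node.

Registers are connected only through the gates in Table~\ref{tab:gates}. Each register has its own set of these gates. The rest of the construction depends on the height.

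\begin{table}[t]
\caption{The gates of a register of height $\ell$. For $\ell=0$ only the first three lines are present.}
\label{tab:gates}
\centering\small
\begin{tabular}{@{}lp{4.1cm}p{4.4cm}l@{}}
\toprule
gate & one for each & is on when & strength\\
\midrule
$\mathsf{in}$ & output of height $>\ell$ & that output is on & $q^6e^+$\\
$\mathsf{done}$ & slot of height $>\ell$ & one of its six $\mathsf{in}$ gates is on & $q^5e^+$\\
$\req(\nu)$ & served node $\nu$ & the $\mathsf{done}$ gates request $\nu$ & $q^4e^+$\\
$\match(\nu)$ & served node $\nu$ & $\req(\nu)$ and $S_\nu$ are on & $q^3e^+$\\
$\ctx$ & register & some $\match(\nu)$ is on & $q^2e^+$\\
\midrule
$\mathsf{in}'$ & output $O_1$ of height $\ell-1$ & that output is on & $q^6be^-$\\
$\mathsf{count}_{p,t}$ & $p\le a_\ell$ and $t\le b$ & at least $t$ of the $3b$ gates $\mathsf{in}'$ of child group $p$ are on & $q^5e^-$\\
$\mathsf{bit}_p$ & $p\le a_\ell$ & $\sum_t(-1)^{t+1}\mathsf{count}_{p,t}\ge1$ & $q^4e^-$\\
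$\req(S)$ & key selector $S$ & the $\mathsf{bit}$ gates agree with $S$ & $q^3e^-$\\
$\match(S)$ & key selector $S$ & $\req(S)$ and $S$ are on & $q^2e^-$\\
$\go$ & register & at least $2D+2$ gates $\match$, of either kind, are on & $qe^-$\\
\bottomrule
\end{tabular}
\end{table}

\medskip
\noindent$\bullet$ \textbf{Height $\ell=0$.}
For every served leaf $\nu$ there are two \emph{row} bundles on side $+$, one for each player, of size $\gamma$ and threshold $w/2$. Each has a complete wire from $\req(\nu)$, of strength $q^3e^+$. Row bundles of different leaves are joined completely.

For every key $\lambda$ there is a \emph{column} bundle on side $-$, of size $K$ and threshold $3\gamma/2$. It is joined completely to all other column bundles, and to the output indexed by the value of $\lambda$. Alice joins it completely to her row bundle for $\nu$ if $A(\nu,\lambda)=s$. Bob does the same using $B$.

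\medskip
\noindent$\bullet$ \textbf{Height $\ell\ge1$.}
Write $q=2^\beta$ and $k=q^D$, so that $D=O(1)$. Split a key as $(\alpha,i,j)$, where $\alpha$ consists of the first $1+(d-\ell)\log_2\rho$ bits and $i,j\in(\F_2^\beta)^D$. We call the components $i_p,j_p\in\F_2^\beta$ \emph{digits}. Let $\Omega=(\F_2^\beta\times\F_2)^D$, with points $\omega=(u_p,v_p)_{p\le D}$, and put
\[
\Omega_i=\{\omega: v_p=\langle i_p,u_p\rangle\text{ for all }p\},\qquad
\chi_i(\omega)=\prod_{p}(-1)^{v_p+\langle i_p,u_p\rangle}.
\]
The set $\Omega_i$ has one point for each of the $k$ vectors $u=(u_p)$, and
\begin{equation}\label{eq:walsh}
\chi_{i+h}(\omega)=(-1)^{\langle h,u\rangle}\qquad\text{for }\omega\in\Omega_i.
\end{equation}

\emph{Rows and columns.} Every served node $\nu$ has a block of \emph{rows} on side $+$, with $\sigma$ units for each point of $\Omega$ and each player. Every $\alpha$ has a block of \emph{columns} on side $-$, with $\sigma$ units for each point of $\Omega$. All blocks have size $O(K)$. Rows in different blocks are adjacent, and so are columns in different blocks. Block $\alpha$ is joined completely to the output indexed by the first bit of $\alpha$. Each row block has a wire of strength $e^-$ from $\go$.

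\emph{Selectors.} These are bundles of threshold $1/2$, arranged in $2D+2$ families. Any two selectors of one family are joined completely. The first family has a selector $S_\nu$ of size $q^3K$ for each row block, joined completely to that block. For each $p\le D$ there is a family with one selector of size $qK$ for each possible digit $i_p$. This selector is joined completely to the rows, in all blocks, whose point satisfies $v_p=\langle i_p,u_p\rangle$. These $D+1$ families lie on side $-$. In the same way the columns have $D+1$ families on side $+$, for $\alpha$ and for the digits $j_p$. The selectors other than the $S_\nu$ are the \emph{key selectors}. Every selector has a wire of strength $e^-$ from its $\req$ gate.

\emph{Thresholds.} Put $\Lambda=q^3K+DqK$. Every row has threshold $\Lambda+\frac12$. A column $c$ has threshold
\begin{equation}\label{eq:tau}
\tau_c=\Lambda+K-\tfrac23\gamma+\Theta\bigl(\tfrac12+U_c\bigr),
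\end{equation}
where the $U_c$ are public independent random variables with $\Pr(U_c\le t)=t^3$ on $[0,1]$.

\emph{Ladder.} There are $\Theta$ further units on side $+$, each adjacent to all columns. This set has a wire of strength $4e^-$ from $\go$ and a wire of strength $qe^+$ from $\ctx$. Its $t$-th unit has threshold
\begin{equation}\label{eq:ladder}
R\bigl(t+\tfrac32\gamma\bigr)+2\eta+q\Sigma,
\end{equation}
where $R$ is the deterministic nondecreasing function defined in Eq.~\eqref{eq:R} below.

\emph{Memory.} For each $\nu$ and $\alpha$, Alice computes
\[
\Phi_A(\omega,\omega')=\sum_{i,j}\Bigl(\vec 1[A(\nu,\alpha,i,j)=s]-\tfrac13\Bigr)\chi_i(\omega)\chi_j(\omega').
\]
Take a column in block $\alpha$ with point $\omega'$, and take $\omega\in\Omega$. Alice joins the column to a random number of her $\sigma$ rows with node $\nu$ and point $\omega$. This number has mean
\[
\frac\sigma2+\frac\gamma k\,\Phi_A(\omega,\omega'),
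\]
has variance exactly $1$, and is within $2$ of its mean. To obtain it, round the mean randomly to an adjacent integer and add a symmetric $\{0,\pm1\}$-valued variable that supplies the missing variance. The number lies in $[0,\sigma]$ if $|\Phi_A(\omega,\omega')|\le kq/4$, and otherwise she adds no edges. All these choices are independent. Bob does the same with $B$ and his own rows.

\medskip
It remains to fix the sizes of the gates. An $\mathsf{in}$ or $\mathsf{in}'$ gate of strength $e$ has size $4e/\gamma$, so that its wire from the output is complete. A $\match$ gate of strength $e$ with selector $S$ has size $e/|S|\le\gamma$, so that its wire from $S$ is complete. All other gates, and all copies, have size $w$. The gates $\req(\nu)$ form a decoder, and so do the gates $\req(S)$ of each family.

Condition~\eqref{eq:wire} holds for every wire. Indeed, all strengths lie between $e^-$ and $q^6e^+\le w^2$, and all sets involved have size at most $4q^6K\le e^-$. A wire with an end of size other than $w$ is either complete by construction, or has an end of size $w$ and needs at most $w$ edges at each unit of the other end.

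Only the edges between rows and columns depend on the tables. All other edges are public, and we give them to Alice. There are at most $\rho$ registers. One of positive height has $O(\rho^{d+32})$ units, and one of height $0$ has $O(\rho^{d+50})$ units. Hence the total is at most $\rho^{d+52}$.

Finally, apart from columns, an output unit at height $\ell$ is adjacent only to $\mathsf{in}$ gates of smaller height and $\mathsf{in}'$ gates of height $\ell+1$. The number of these neighbours is
\begin{equation}\label{eq:outload}
O\Bigl(qb\cdot q^6\frac K\rho+qb\cdot q^6b\,\frac{\rho K}{\rho^4}\Bigr)=O(K/q)<\frac K{100}.
\end{equation}

\subsection{Estimates for the memory}

Fix a register of positive height. Let $\psi(t)=0$ for $t\le0$, $\psi(t)=t^3$ on $[0,1]$, and $\psi(t)=3t^2-3t+1$ for $t\ge1$. Then $0\le\psi''\le6$, the function $\psi''$ is $6$-Lipschitz, and $\Pr(U_c<t)=\min\{\psi(t),1\}$. With $g$ a standard Gaussian variable, put $\bar\psi(t)=\Ex\,\psi(t+\sqrt{2k}\,g/\Theta)$.

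For a vector $\vec Z=(Z_h)\in[0,2]^{k-1}$, indexed by the nonzero $h\in(\F_2^\beta)^D$, define
\[
\Gamma_u=\gamma\sum_{h\ne0}\bigl(Z_h-\tfrac23\bigr)(-1)^{\langle h,u\rangle},\qquad
f_t(\vec Z)=\sigma\sum_u\bar\psi\Bigl(\frac{t+\Gamma_u}{\Theta}-\frac12\Bigr).
\]
The function used in the ladder is
\begin{equation}\label{eq:R}
R(t)=\Ex f_t(\vec Z),\qquad\text{with the $Z_h$ independent Bernoulli variables of mean }\tfrac23.
\end{equation}
It is convex and nondecreasing, and
\begin{equation}\label{eq:Rprop}
R(0)\le\frac K{100},\qquad R(\Theta)\ge\frac K8,\qquad R'(t)\le\frac{10K}\Theta\quad\text{for }t\le2\Theta.
\end{equation}
Indeed, $(\Gamma_u+\sqrt{2k}\,g)/\Theta$ has mean $0$ and variance $O(\rho^{-10})$. The three bounds follow from $\psi(t)\le3t_+^2$, Jensen's inequality and $\psi'(t)\le6t_+$, respectively.

Given a served node $\nu$ and a key $(\alpha,i,j)$, call a row \emph{selected} if it lies in block $\nu$ with point in $\Omega_i$. Call a column selected if it lies in block $\alpha$ with point in $\Omega_j$. Let $m_c$ be the number of selected rows adjacent to a column $c$, and put
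\begin{align*}
Q(t)&=\#\{\text{selected columns }c:\ \Lambda+m_c+t>\tau_c\},\\
z&=\vec 1[A(\nu,\alpha,i,j)=s]+\vec 1[B(\nu,\alpha,i,j)=s].
\end{align*}

\begin{lemma}\label{le:memory}
With probability at least $1-e^{-q}$, the following holds for all registers of positive height, all served nodes and all keys. For every integer $0\le t\le\Theta+\gamma$,
\begin{equation}\label{eq:Q}
|Q(t)-R(t+z\gamma)|\le\eta,
\end{equation}
and $Q(t)=0$ if $t\le\gamma$.
\end{lemma}

\begin{proof}
The number of cases is polynomial in $q$, so we may discard events of probability $O(e^{-\Omega(q^2)})$ in each. Condition on $\kappa$. The entries of $A$ are independent and uniform, and so are those of $B$. By Hoeffding's inequality we may assume $|\Phi_A|,|\Phi_B|\le kq/4$ everywhere.

Let $Z_h$ be the value of $z$ for the key $(\alpha,i,j+h)$. By Eq.~\eqref{eq:walsh}, the sum of $\chi_{i'}$ over $\Omega_i$ is $k$ for $i'=i$ and $0$ otherwise. Hence a selected column whose point corresponds to $u$ satisfies
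\[
m_c=K+\gamma\bigl(z-\tfrac23\bigr)+\Gamma_u+\zeta_c .
\]
Given the tables, $\zeta_c$ is a sum of $2k$ independent variables with mean $0$, variance $1$ and absolute value at most $2$. The pairs $(\zeta_c,U_c)$ are independent. By Eq.~\eqref{eq:tau}, the column is counted in $Q(t)$ exactly when
\begin{equation}\label{eq:counted}
U_c<\frac{t+z\gamma+\Gamma_u+\zeta_c}{\Theta}-\frac12.
\end{equation}
Again by Hoeffding's inequality, $|\Gamma_u|$ and $|\zeta_c|$ exceed $\Theta/8$ with probability only $O(e^{-\Omega(\rho^{10})})$. Since $3\gamma\le\Theta/8$, this gives $Q(t)=0$ for $t\le\gamma$. The proof of Eq.~\eqref{eq:Q} has two steps.

First, fix tables with the above bounds on $\Phi_A$, $\Phi_B$ and $\Gamma_u$. The right side of Eq.~\eqref{eq:counted} is polynomially bounded in $q$, and it exceeds $1$ only if $\zeta_c>\Theta/4$. Replacing $\min\{\psi,1\}$ by $\psi$ thus changes $\Ex Q(t)$ by $o(1)$. Next replace the summands of $\zeta_c$, one at a time, by standard Gaussians. The first two moments agree, so by Taylor's theorem each replacement changes the expectation of $\psi$ by $O(\Theta^{-3})$. Therefore
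\[
\Ex Q(t)=f_{t+z\gamma}(\vec Z)+O(Kk/\Theta^3)+o(1)=f_{t+z\gamma}(\vec Z)+o(\eta).
\]
Now $Q(t)$ is a sum of $K$ independent indicators, and $\eta^2=\rho^2K$. So we may assume $|Q(t)-f_{t+z\gamma}(\vec Z)|\le\eta/2$.

Second, we show that $f_t(\vec Z)$ is concentrated for each fixed $t$. Put $t_0=t/\Theta-1/2$. Since $\sum_u(-1)^{\langle h,u\rangle}=0$ for $h\neq0$,
\[
\frac{\partial f_t}{\partial Z_h}=\frac{\sigma\gamma}\Theta\sum_u\Bigl(\bar\psi'(t_0+\Gamma_u/\Theta)-\bar\psi'(t_0)\Bigr)(-1)^{\langle h,u\rangle}.
\]
Two applications of Parseval's identity give, on $[0,2]^{k-1}$,
\[
\|\nabla f_t\|_2^2\le\frac{\sigma^2\gamma^2}{\Theta^2}\cdot\frac{36k}{\Theta^2}\sum_u\Gamma_u^2
\le\frac{72\,\sigma^2\gamma^4k^3}{\Theta^4}=\frac{72\,\eta^2}{\rho^2}.
\]
The $Z_h$ are independent Bernoulli variables of mean $2/3$, except for at most one, which belongs to a marked cell. Replacing that one by such a variable changes $f_t$ by $O(\eta/\rho)$. Talagrand's inequality \cite{Tal} states that a convex $L$-Lipschitz function of independent $[0,1]$-valued variables differs from its mean by more than $aL$ with probability at most $Ce^{-ca^2}$, for absolute constants $C,c>0$ (see \cite[Theorem 2.1.13]{Tao}). As $f_t$ is convex, we get $|f_t(\vec Z)-R(t)|\le\eta/2$ except with probability $O(e^{-\Omega(\rho^2)})$. Applying this at $t$, $t+\gamma$ and $t+2\gamma$ completes the proof.
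\end{proof}

\subsection{Analysis of the stable states}

From now on, assume the conclusion of Lemma~\ref{le:memory} and fix a stable state.

All units of an output bundle have the same neighbours, so the outputs are uniform. Inspect Table~\ref{tab:gates}. The outgoing wires of a $\req$ gate have a total strength that is $O(1/q)$ times its own. The same holds for the gates $\mathsf{in}$, $\mathsf{in}'$, $\mathsf{count}$, $\match$ and $\ctx$. Each $\mathsf{done}$ or $\mathsf{bit}$ gate feeds one decoder, so Lemma~\ref{lem:decoder} gives the same bound on its load. By \eqref{eq:gate} and Lemma~\ref{lem:decoder}, all gates up to and including the $\req$ gates are correct. Hence the selectors are uniform, and then the gates $\match$ and $\ctx$ are correct as well. The gate $\go$ is treated in the next lemma.

In a given register, let $X$ and $Y$ be the numbers of row units and column units that are on.

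\begin{lemma}\label{lem:exclusion}
In a register of positive height, at most one selector in each family is on. Every on row is adjacent to an on selector in each of the $D+1$ row families, and the same holds for columns. Moreover, $\go$ is correct.
\end{lemma}

\begin{proof}
An on row is inhibited by at least $X-O(K)$ rows. Apart from its block selector, it receives excitation at most $Y+O(q^2K)$. Its threshold is at least $q^3K$, and therefore
\[
X\le Y+O(q^2K)-q^3K\cdot\vec 1[\text{its block selector is off}].
\]
An on column gives the same inequality with $X$ and $Y$ exchanged. Suppose that an on row has its block selector off. Then $Y\ge X+q^3K/2$, so some column is on, and its inequality gives a contradiction. The same argument applies to columns.

If two block selectors of one family were on, each would have field at most $-q^3K+O(K)<0$. So the on rows lie in one block, as do the on columns, and $X,Y=O(K)$. If two digit selectors of one family were on, each would now have field at most $-qK+O(K)<0$. Consequently, a row or column that lacks an on selector from some family has field at most $\Lambda-qK+O(K)$ and is off.

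Since only one row block contains on units, the load of $\go$ is at most $5e^-$. Thus $\go$ is correct.
\end{proof}

\begin{lemma}\label{lem:register}
Every register, with symbol $s$, has the following properties.
\begin{enumerate}[(1)]
\item If an output $O_a$ is on, then the register serves a requested node $\nu$, the value of $\kappa_\nu$ is $a$, and $A(\nu,\kappa_\nu)=s$.
\item Suppose the register serves a requested node $\nu$ with $A(\nu,\kappa_\nu)=s$. If its height is positive, suppose also that its $\mathsf{bit}$ gates spell $\kappa_\nu$. Then one of its outputs is on.
\end{enumerate}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:outload}, an output that is on has at least $K/20$ adjacent column units on. Conversely, it is on if it has at least $K/10$ of them.

\smallskip
\noindent\emph{Height $0$.} Row and column bundles are uniform. If a row of a leaf that is not requested were on, then $Y-(X-2\gamma)>w/2$. Some column would then be on, giving $X+\gamma/4-(Y-K)>0$. Adding these inequalities contradicts $w=q^3K$. So only the two row bundles of a requested leaf $\nu$ can be on. A column needs both of them to exceed its threshold. This forces its key to be $\kappa_\nu$ and $A(\nu,\kappa_\nu)=s$, which proves (1). Under the hypothesis of (2), both row bundles have field at least $w$ and are on. Hence the column $\kappa_\nu$ and its output are on.

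\smallskip
\noindent\emph{Positive height.} All ladder units have the field $Y+4\eta\,\go+q\Sigma\,\ctx$. So the on units are the first $\theta$ of them, for some $0\le\theta\le\Theta$.

Suppose that $Y>0$. By Lemma~\ref{lem:exclusion}, we can choose a node $\nu'$ and a key $(\alpha,i,j)$ that agree with all on selectors, and then all on rows and columns are selected. Thus $Y\le Q(\theta+\gamma/4)$, and Lemma~\ref{le:memory} shows that $\theta\ge1$ and
\begin{equation}\label{eq:Yup}
Y\le R\bigl(\theta+(z+\tfrac14)\gamma\bigr)+\eta.
\end{equation}
As the $\theta$-th ladder unit is on, Eqs.~\eqref{eq:ladder} and \eqref{eq:Yup} yield
\begin{equation}\label{eq:key}
R\bigl(\theta+\tfrac32\gamma\bigr)-R\bigl(\theta+(z+\tfrac14)\gamma\bigr)<(4\,\go-1)\eta-(1-\ctx)\,q\Sigma.
\end{equation}
We draw three conclusions.
\begin{enumerate}[(a)]
\item We have $\ctx=1$, so $\nu'$ is requested. This is because the left side of Eq.~\eqref{eq:key} is at least $-10\Sigma$, by Eq.~\eqref{eq:Rprop}.
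\item If $\go=0$, then $z=2$. For $z\le1$ the left side would be nonnegative.
\item If $Y\ge K/20$, then $z=2$. Otherwise Eq.~\eqref{eq:Yup} gives $R(\theta+\frac54\gamma)-R(0)\ge K/30$. By convexity, $R'\ge K/(60\Theta)$ beyond $\theta+\frac54\gamma$. The left side would then be at least $\Sigma/240>3\eta$.
\end{enumerate}
Now $z=2$ means that $(\alpha,i,j)=\kappa_{\nu'}$ and that both tables show $s$ there. So (a) and (c) prove (1).

For (2), first suppose that $\go=0$. We claim that every on selector has its $\req$ gate on. If $Y>0$, this follows from (a), (b) and the hypothesis. If $Y=0$, every row has field at most $\Lambda$ and is off. A selector whose $\req$ gate is off has its $\match$ gate off too, so it receives no excitation and is off. This proves the claim. In each family, the selector whose $\req$ gate is on is therefore not inhibited, and it has field at least $1$. So it is on, which gives $\go=1$, a contradiction.

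Hence $\go=\ctx=1$, and the on selectors are exactly those of $\nu$ and $\kappa_\nu$. Every selected row has field at least $\Lambda+1$ and is on. Since $z=2$, we obtain
\[
Y\ge Q(\theta)\ge R(\theta+2\gamma)-\eta.
\]
If $\theta<\Theta$, then ladder unit $\theta+1$ is off, so $Y\le R(\theta+1+\frac32\gamma)-2\eta$. This is impossible. Thus $\theta=\Theta$ and $Y\ge K/8-\eta\ge K/10$, and an output is on.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Suppose that the slot of the root is not done. Starting from the root, pass to the child in the first slot that is not done, for as long as there is one. We arrive at a requested node $\nu$ whose slot is not done. Either $\nu$ is a leaf, or the slots of all its children are done.

In the second case the children of $\nu$ are the requested nodes of their height. By Lemma~\ref{lem:register}(1), each of their slots has exactly one output on, and this output gives the value of the child. By Eq.~\eqref{eq:rule}, the $\mathsf{bit}$ gates at the height of $\nu$ spell $\kappa_\nu$.

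In both cases Lemma~\ref{lem:register}(2) applies to the register serving $\nu$ with symbol $A(\nu,\kappa_\nu)$. So the slot of $\nu$ is done, a contradiction. Hence some output $O_a$ of height $d$ is on, and by Lemma~\ref{lem:register}(1) the value of the root is $a$.
\end{proof}

\section{The cost of iterative algorithms}
\label{sec:cost}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose $d$ so large that
\[
\frac{d(2d-1)}{(d+8)(d+52)}\ge2-\varepsilon.
\]
Let $q$ be the largest power of $4$ for which $n_0=18\rho^{d+52}$ is at most $\Delta$. Then $\Delta=O(n_0)$, and Eq.~\eqref{eq:par1} gives $b^{2d-1}=\Omega(\Delta^{2-\varepsilon})$.

Take $r=\lfloor n/n_0\rfloor$ independent instances of the tree problem. By Theorem~\ref{thm:net} and Lemma~\ref{lem:graph}, the players turn each of them into a graph with at most $n_0$ vertices. They run the protocol on the disjoint union of these graphs, padded with isolated vertices. This graph has maximum degree at most $\Delta$.

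Since $r\le\Delta^{1/\varepsilon}$ is polynomial in $q$, Bob learns all $r$ root values with probability at least $2/3-re^{-q}\ge0.6$. By Lemma~\ref{lem:tree}, the cost is $\Omega(rb^{2d-1})=\Omega(n\Delta^{1-\varepsilon})$. \qed

\subsection{Passes, evaluations and subgradients}

An \emph{edge sum} is a query that names a map $\varphi$ from pairs of vertices to $\mathbb Z^n$, with entries bounded by a fixed power of $n$, and returns $\sum_{e\in E}\varphi(e)$. Examples are the subgradient of $I$ defined by an ordering of the vertices, and the product of the graph Laplacian with a vector of $O(\log n)$-bit entries. Another is the gradient of an objective $\sum_{\{i,j\}\in E}\phi(x_i,x_j)$, such as that of CirCut, with each term computed to $O(\log n)$ bits.

\begin{cor}\label{cor:models}
Fix $\varepsilon\in(0,1)$ and let $n^\varepsilon\le\Delta\le n$. Consider a randomized algorithm that finds a locally optimal cut, with probability at least $2/3$, in every simple unweighted graph with $n$ vertices and maximum degree at most $\Delta$. In the worst case:
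\begin{enumerate}[(1)]
\item if it makes $P$ passes over an arbitrarily ordered list of the edges, and uses $L$ bits of memory which finally hold the cut, then $PL=\Omega(n\Delta^{1-\varepsilon})$;
\item if it sees $G$ only through values of $\cut(\cdot)$, it needs $\Omega(n\Delta^{1-\varepsilon})$ of them;
\item if it sees $G$ only through edge sums, it needs $\Omega(\Delta^{1-\varepsilon})$ of them.
\end{enumerate}
\end{cor}

\begin{proof}
For (1), list Alice's edges before Bob's and send the memory across twice in each pass. A cut value or an edge sum is the sum of the two players' contributions, which they exchange with $O(\log n)$ or $O(n\log n)$ bits, respectively. Apply Theorem~\ref{thm:main} with $\varepsilon/2$ to absorb the logarithms.
\end{proof}

For $\Delta=n$, parts (2) and (3) are nearly tight, because $O(n^2)$ cut values or $n$ edge sums determine the graph. In these models, finding one local optimum costs almost as much as learning every edge.

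\subsection{The simple iterative algorithm}

We recall one step of SI from \cite[Section 3]{SZZ}. Given $\vec x^k$, it computes two integers for each vertex $i$. One is the number of neighbours $j$ with $x^k_j=x^k_i$. The other is the number with $x^k_j<x^k_i$ minus the number with $x^k_j>x^k_i$. These integers determine an ordering of the vertices, up to ties, and the ordering determines $\vec s^k\in\partial I(\vec x^k)$. With $r^k=(\vec x^k,\vec s^k)/\|\vec x^k\|_\infty$, the next iterate is
\[
\vec x^{k+1}\in\operatorname*{arg\,min}_{\|\vec x\|_p=1}\bigl\{r^k\|\vec x\|_\infty-(\vec x,\vec s^k)\bigr\}.
\]
The variant SI-P adds random sign changes, whose probabilities depend on the same integers.

\begin{cor}\label{cor:SI}
Fix $\varepsilon\in(0,1)$ and $p\in[1,\infty]$. Consider SI or SI-P, started from the top eigenvector of the combinatorial Laplacian, with all ties and parameters decided from previously computed quantities and random bits. For every large $n$ there is a simple unweighted graph on $n$ vertices for which, with probability more than $1/3$, none of the first $n^{1-\varepsilon}$ iterates is a locally optimal cut.
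\end{cor}

\begin{proof}
Suppose otherwise. Given a graph on $n'=\lfloor(n-1)/2\rfloor$ vertices, add a disjoint star on $n-n'$ vertices. The Laplacian eigenvalues of the given graph are at most $n'$, while the star has the simple eigenvalue $n-n'>n'$. So the initial vector does not depend on the given graph.

Each step can be simulated exactly with three edge sums, and the first two reveal whether the iterate is a locally optimal cut. Thus $O(n^{1-\varepsilon})$ edge sums find such a cut of the given graph with probability at least $2/3$. This contradicts Corollary~\ref{cor:models}(3), applied with $\varepsilon/2$.
\end{proof}

\begin{remark}
These bounds concern the worst case and are asymptotic, with very large constants. They do not conflict with the fast convergence on G-set reported in \cite{SZZ}. They show that any guarantee of that kind must restrict the graph, however the iteration within this model is designed.
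\end{remark}

\section{Conclusion and outlook}
\label{sec:conclusion}

We have determined, up to a factor $n^{o(1)}$, the randomized communication complexity of finding a locally optimal cut in an unweighted graph whose degree bound is polynomial in $n$. For methods that work through sums over the edges, it gives $\Delta^{1-o(1)}$ iterations in the worst case. On graphs with about $n\Delta$ edges, that many sweeps cost nearly the $O(m\Delta)$ operations guaranteed by moving one vertex at a time.

Three questions remain. Our argument gives no lower bound on running time with random access to the graph, so it does not decide whether $O(m\Delta)$ can be improved there. With nearly linear memory, the true number of passes lies between $n^{1-o(1)}$ and the trivial $O(n^2)$, and the two-player argument cannot raise the lower bound. Finally, the factor $n^{o(1)}$ comes from the strength lost between consecutive heights of the tree, and we do not know whether it can be reduced to a power of $\log n$.

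\begin{thebibliography}{AGLMM24}

\bibitem[ABK16]{ABK}
S.~Aaronson, S.~Ben-David, and R.~Kothari.
Separations in query complexity using cheat sheets.
In \emph{Proc. STOC}, 2016.

\bibitem[ACK19a]{ACK}
S.~Assadi, Y.~Chen, and S.~Khanna.
Polynomial pass lower bounds for graph streaming algorithms.
In \emph{Proc. STOC}, 2019.

\bibitem[ACK19b]{ACKcol}
S.~Assadi, Y.~Chen, and S.~Khanna.
Sublinear algorithms for $(\Delta+1)$ vertex coloring.
In \emph{Proc. SODA}, 2019.

\bibitem[AG09]{AG}
K.~J. Ahn and S.~Guha.
Graph sparsification in the semi-streaming model.
In \emph{Proc. ICALP}, 2009.

\bibitem[AGLMM24]{AGLMM}
S.~Assadi, P.~Ghosh, B.~Loff, P.~Mittal, and S.~Mukhopadhyay.
Polynomial pass semi-streaming lower bounds for $k$-cores and degeneracy.
In \emph{Proc. CCC}, 2024.

\bibitem[B+25]{Bal}
A.~Balliu et al.
Distributed algorithms for potential problems.
\emph{arXiv:2507.12038}, 2025.

\bibitem[BDN19]{BDN}
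Y.~Babichenko, S.~Dobzinski, and N.~Nisan.
The communication complexity of local search.
In \emph{Proc. STOC}, 2019.

\bibitem[BMZ01]{BMZ}
S.~Burer, R.~D.~C. Monteiro, and Y.~Zhang.
Rank-two relaxation heuristics for MAX-CUT and other binary quadratic programs.
\emph{SIAM J. Optim.}, 12:503--521, 2001.

\bibitem[CHK+19]{CHK}
A.~R. Choudhuri, P.~Hub\'a\v{c}ek, C.~Kamath, K.~Pietrzak, A.~Rosen, and G.~N. Rothblum.
Finding a Nash equilibrium is no easier than breaking Fiat--Shamir.
In \emph{Proc. STOC}, 2019.

\bibitem[GP14]{GP}
M.~G\"o\"os and T.~Pitassi.
Communication lower bounds via critical block sensitivity.
In \emph{Proc. STOC}, 2014.

\bibitem[HN12]{HN}
T.~Huynh and J.~Nordstr\"om.
On the virtue of succinct proofs: amplifying communication complexity hardness to time-space trade-offs in proof complexity.
In \emph{Proc. STOC}, 2012.

\bibitem[Hop82]{Hop}
J.~J. Hopfield.
Neural networks and physical systems with emergent collective computational abilities.
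\emph{Proc. Natl. Acad. Sci. USA}, 79:2554--2558, 1982.

\bibitem[KS92]{KS}
B.~Kalyanasundaram and G.~Schnitger.
The probabilistic communication complexity of set intersection.
\emph{SIAM J. Discrete Math.}, 5:545--557, 1992.

\bibitem[Raz92]{Raz}
A.~A. Razborov.
On the distributional complexity of disjointness.
\emph{Theoret. Comput. Sci.}, 106:385--390, 1992.

\bibitem[RSW18]{RSW}
A.~Rubinstein, T.~Schramm, and S.~M. Weinberg.
Computing exact minimum cuts without knowing the graph.
In \emph{Proc. ITCS}, 2018.

\bibitem[RW92]{RW}
R.~Raz and A.~Wigderson.
Monotone circuits for matching require linear depth.
\emph{J. ACM}, 39:736--744, 1992.

\bibitem[SY91]{SY}
A.~A. Sch\"affer and M.~Yannakakis.
Simple local search problems that are hard to solve.
\emph{SIAM J. Comput.}, 20:56--87, 1991.

\bibitem[SZZ18]{SZZ}
S.~Shao, D.~Zhang, and W.~Zhang.
A simple iterative algorithm for maxcut.
\emph{arXiv:1803.06496}, 2018.

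\bibitem[Tal95]{Tal}
M.~Talagrand.
Concentration of measure and isoperimetric inequalities in product spaces.
\emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, 81:73--205, 1995.

\bibitem[Tao12]{Tao}
T.~Tao.
\emph{Topics in Random Matrix Theory}.
American Mathematical Society, 2012.

\end{thebibliography}
\end{document}
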